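# MOMENT RELAXATIONS OF BINARY QUADRATIC PROGRAMS WITH NO LOW-RANK SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order moment relaxation of a binary quadratic program (BQP) always has an optimal solution of rank at most $\sqrt{2n}$, where $n$ is the size of the moment matrix. We show that no sublinear bound holds at any fixed order $d\ge2$. For every sufficiently large number of variables, there is an open set of unconstrained BQPs for which every optimal solution of the order-$d$ relaxation has rank at least $(\gamma_d-o(1))n$, with $\gamma_d>0$ explicit. At order two, $\gamma_2=2/3$, against the Barvinok–Pataki upper bound $\sqrt{2/3}\approx0.816$. These relaxations are inexact. On another open set the relaxation has a unique optimal solution, of rank one, and yet the Burer–Monteiro factorization has a spurious local minimizer at some factorization size $p\ge(\gamma_d-o(1))n$. A related construction realizes every nonempty rational spectrahedron in the unit box as a coordinate projection of the optimal set of the order-$d$ relaxation of a BQP of polynomial size.

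**Key words.** semidefinite programming, moment relaxation, binary quadratic program, solution rank, Barvinok–Pataki bound, Burer–Monteiro factorization

**AMS subject classifications.** Primary, 90C22; Secondary, 90C23, 90C27

## 1. Introduction.

This paper concerns the minimization of a quadratic polynomial $f$ over $\{0,1\}^q$, and its moment relaxation of order $d$ [9]:

$$
(\mathrm{Mom}_d)\qquad
\begin{cases}
\min\limits_{L} & L(f)\\
\text{s.t.} & L(1)=1,\\
& L(g^2)\ge0\quad\text{whenever }\deg g\le d.
\end{cases}
$$

Here $L$ is a linear functional on polynomials of degree at most $2d$, taken modulo $x_i^2=x_i$. In the variables $1-2x_i$, this is a semidefinite program (SDP) with unit diagonal and matrix size $n=\sum_{j\le d}\binom qj$.

The case $d=2$ is a standard test problem for solvers that exploit low rank [18, 19, 20]. The dual Riemannian ADMM of Wang, Hu, and Xia [19] works with a Burer–Monteiro factor $Y\in\mathbb R^{n\times p}$ [5], under the assumption that a low-rank optimal solution exists. The assumption holds whenever the relaxation is exact, a regime whose geometry is studied by Kang [8]. We ask whether it can be relied on in general.

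QUESTION 1.1. *For fixed $d$, does* $(\mathrm{Mom}_d)$ *always have an optimal solution of rank $o(n)$?*

For $d=1$ the answer is yes. Barvinok [1] and Pataki [12] give rank at most $\sqrt{2n}$; see [3] for lower bounds. Above that threshold the factorized problem has no spurious second-order critical points for almost every cost [4], and the threshold is essentially sharp [17]. Spurious local minimizers exist up to $p=n/2$ [11], but by [4] those above the threshold occur only for a null set of costs.

For $d\ge2$, there are $(\frac12-\binom{2d}{d}^{-1}+o(1))n^2$ linear constraints, so the Barvinok–Pataki bound is only

$$
\Big(\sqrt{1-2\big/\tbinom{2d}{d}}+o(1)\Big)n. \tag{1.1}
$$

This count makes no use of the fact that $f$ is quadratic, so one might expect it to be far from the truth. The classical integrality-gap constructions [6, 7, 15] do not decide the matter, since they exhibit one solution of high rank without excluding others of low rank. To our knowledge, no lower bound linear in $n$ was known for quadratic objectives at any fixed order.

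We prove the following for every fixed $d\ge2$. Put

$$
\gamma_d:=\prod_{j=0}^{d-1}\Big(1-\frac{j}{2d-1}\Big),\qquad\text{so that }\gamma_2=\frac23 .
$$

• The answer to Question 1.1 is no (Theorem 5.1). For all large $q$ there is a BQP for which every feasible point within $q^{-O(1)}$ of the optimal value has rank at least $(\gamma_d-o(1))n$. The bound on optimal solutions survives perturbations of $f$ of inverse polynomial size. At order two, the worst-case minimum rank thus lies between $(2/3-o(1))n$ and $(\sqrt{2/3}+o(1))n$.

• A rank-one solution does not make a wide factorization safe (Theorem 5.3). For all large $q$ and some $p\ge(\gamma_d-o(1))n$, spurious local minimizers occur on an open set of BQPs whose relaxations have a unique optimal solution, of rank one.

• Every rational linear matrix inequality on the unit box can be encoded in $(\mathrm{Mom}_d)$ in polynomial time (Theorem 6.1). Encodings of this kind are known for the first-order Max-Cut relaxation [2] and, for linear programs, for the local marginal polytope [13].

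The proofs share one mechanism. A quadratic objective can force linear equations to hold pointwise. For a probability measure such equations restrict only the support, so a point mass is among the solutions whenever there are any. For a functional of order $d$ they can also restrict the weights. A suitable circuit of width exactly $2d$ carries the joint law of its inputs to its outputs, but leaves no spare degree with which to compare an input with an output. Closing such circuits into twisted loops forces the law to be invariant under a transitive group, and hence uniform.

Section 2 fixes notation. Section 3 encodes finite-valued constraints, and Section 4 builds the loops. Section 5 contains the rank theorem and its consequence for the factorized problem. Section 6 treats linear matrix inequalities, and Section 7 lists open questions.

## 2. Notation and preliminaries.

Throughout, $d\ge2$ is fixed, $w:=2d$, and implied constants depend only on $d$. Let $R=\mathbb R[x]/(x_i^2-x_i)$, and let $R_k$ be its subspace of degree at most $k$. For a variable $u$, put $\tilde u:=1-2u$. Products of distinct $\tilde x_i$ are called *sign monomials*. They form a basis of $R$, and $\|g\|$ denotes the sum of the absolute values of the coefficients of $g$ in this basis. This norm is submultiplicative.

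An *order-$d$ functional* is a feasible point $L$ of $(\mathrm{Mom}_d)$. Its moment matrix $S(L)$ is the matrix of $(g,h)\mapsto L(gh)$ on the sign monomials of degree at most $d$, and $\operatorname{rank}L:=\operatorname{rank}S(L)$. Since $S(L)\succeq0$ has unit diagonal, $|L(g)|\le\|g\|$. Convex combinations of order-$d$ functionals, and their products on disjoint sets of variables, have order $d$. We call $g\in R_d$ *null* if $L(g^2)=0$.

To a system of affine equations $Bx=c$ we attach the objective $f=\|Bx-c\|_2^2$. A *solution* of the system is an order-$d$ functional with $L(f)=0$.

LEMMA 2.1. *If $g\in R_j$ with $j\le d$, and $h\in R_{2d-j}$, then $|L(gh)|\le\|h\|\,L(g^2)^{1/2}$.*

*Proof.* We may assume that $h=h_1h_2$, with sign monomials $h_1,h_2$ of degrees at most $d-j$ and $d$. Apply the Cauchy–Schwarz inequality to $gh_1$ and $h_2$, and use $h_1^2=h_2^2=1$. ∎

LEMMA 2.2. *If $\ell\in R_1$ and $\ell^2-\ell$ is null, then $L$ extends to an order-$d$ functional in one more variable $z$ for which $z-\ell$ is null.*

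*Proof.* Put $L'(g)=L(g(x,\ell))$ for $g\in\mathbb R[x,z]$ of degree at most $2d$. This is nonnegative on squares. It vanishes on multiples of $x_i^2-x_i$ and, by Lemma 2.1, on multiples of $z^2-z$. Since multilinearization does not raise degrees, $L'$ passes to the quotient. ∎

Finally, let $P$ be the cubic with $P(0)=P(2)=0$ and $P(1)=P(3)=1$. If $\sigma\in R_1$ and $z$ is a variable, then $P(2z)=0$ in $R$, and $P(\sigma)-P(2z)$ is $\sigma-2z$ times a quadratic. Lemma 2.1 gives

$$
|L(P(\sigma))|\le O\big((1+\|\sigma\|)^2\big)\,L\big((\sigma-2z)^2\big)^{1/2}. \tag{2.1}
$$

## 3. Encoding finite-valued constraints.

A *register* $s$ with finite value set $A_s$ consists of variables $x_{s,a}$, $a\in A_s$, together with the equation

$$
\sum_{a\in A_s}x_{s,a}=1. \tag{3.1}
$$

An *assignment* is a choice of one value for each register, viewed as a $0/1$ point satisfying (3.1). For a real function $g$ on $A_s$, we write $g(s):=\sum_a g(a)x_{s,a}$. When $g$ is the indicator of $\varphi(a)=v$, we write this linear form as $[\varphi(s)=v]$.

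We use two kinds of constraints, each among distinct registers.

- An *agreement* $\varphi(s)=\varphi'(s')$ is encoded by the equations $[\varphi(s)=v]=[\varphi'(s')=v]$, one for each $v$.
- A *gate* $s'=\alpha s+\beta r$ involves three registers with values in one $\mathbb F_2$-vector space $G$, where $\alpha$ is an automorphism and $\beta$ is an endomorphism of $G$. For each character $\chi:G\to\{\pm1\}$, we add an auxiliary two-valued register, call one of its variables $z_\chi$, and impose

$$
[\chi(s')=-1]+[\chi(\alpha s)=-1]+[\chi(\beta r)=-1]=2z_\chi. \tag{3.2}
$$

Consider a system of this form, with $q$ variables in all and objective $f$.

LEMMA 3.1. *Let $L$ be an order-$d$ functional with $\eta:=L(f)\le1$, and let $h\in R_{2d-2}$.*

(i) *If $g\in R_{2d}$ vanishes at every assignment, then $|L(g)|\le q^{O(1)}\|g\|\eta^{1/4}$.*

(ii) *For an agreement and values with $\varphi(a)\ne\varphi'(a')$,*
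$$|L(x_{s,a}x_{s',a'}h)|\le q^{O(1)}\|h\|\eta^{1/8}.$$

(iii) *For a gate and $a,b\in G$,*
$$\big|L\big(x_{r,b}(x_{s',\alpha a+\beta b}-x_{s,a})h\big)\big|\le q^{O(1)}\|h\|\eta^{1/8}.$$

*Proof.* (i) The residual $\rho=\sum_a x_{s,a}-1$ satisfies $\rho^2+\rho=\sum_{a\ne a'}x_{s,a}x_{s,a'}$. Each summand is its own square and has degree $2\le d$. Hence $0\le L(x_{s,a}x_{s,a'})\le2\eta^{1/2}$.

Use (3.1) to eliminate from $g$ one fixed variable of each register, and then delete all monomials containing two variables of the same register. By Lemma 2.1, this changes $L(g)$ by at most $q^{O(1)}\|g\|\eta^{1/4}$. It does not change the values at assignments. The remaining monomials are linearly independent as functions of the assignment, so the resulting polynomial is zero.

(ii) Put $v=\varphi'(a')$. The polynomial $x_{s,a}[\varphi(s)=v]$ vanishes at every assignment. By (i), the agreement equation, and Lemma 2.1,
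$$0\le L(x_{s,a}x_{s',a'})\le L\big(x_{s,a}[\varphi'(s')=v]\big)\le q^{O(1)}\eta^{1/4}.$$
Now apply Lemma 2.1 to $x_{s,a}x_{s',a'}$.

(iii) For characters $\chi,\theta$ of $G$, put
$$g_{\chi,\theta}=\sum_{a,b\in G}\chi(\alpha a+\beta b)\,\theta(b)\,x_{r,b}(x_{s',\alpha a+\beta b}-x_{s,a}).$$
At an assignment this equals $\theta(r)\big(\chi(s')-\chi(\alpha s)\chi(\beta r)\big)$. Its square is then $4P(\sigma)$, where $\sigma$ is the left side of (3.2). By (i) and (2.1), $L(g_{\chi,\theta}^2)\le q^{O(1)}\eta^{1/4}$. Lemma 2.1 gives $|L(g_{\chi,\theta}h)|\le q^{O(1)}\|h\|\eta^{1/8}$.

The functions $(a,b)\mapsto\chi(\alpha a+\beta b)\theta(b)$ are exactly the characters of $G^2$, so Fourier inversion proves the claim. ∎

To construct solutions, we disregard the auxiliary registers. Let $W_k$ be the span of the functions of an assignment that depend on at most $k$ registers. A *model* is a linear functional $\Lambda$ on $W_{2d}$ with two properties:

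- $\Lambda(1)=1$, and $\Lambda(g^2)\ge0$ for $g\in W_d$.
- On functions of the registers of any one constraint, $\Lambda$ is the expectation under a probability law that satisfies this constraint.

LEMMA 3.2. *A system with a model has a solution.*

*Proof.* Sending $x_{s,a}$ to the indicator of $s=a$ and applying $\Lambda$ gives an order-$d$ functional. The residuals of (3.1) and of the agreements are null. If $\sigma$ is the left side of (3.2) and $\ell=\sigma/2$, then $\ell^2-\ell$ vanishes whenever the gate is satisfied, so it is null. Lemma 2.2, applied to $\ell$ and $1-\ell$, supplies the auxiliary register. ∎

## 4. A system that forces the uniform law.

Let $F$ be a field of characteristic two with $K$ elements, and let $E$ be a finite $\mathbb F_2$-vector space. A *layer* is a $w$-tuple of registers with values in $F\times E$. We write its value as $(y,e)\in F^w\times E^w$.

Call a matrix in $GL_w(F)$ *elementary* if it differs from the identity in at most one row, and that row has at most one nonzero off-diagonal entry. A *step* with elementary matrix $M$ joins a layer to a new layer by the relation $(y,e)\mapsto(My,e)$. It consists of one gate and $w-1$ agreements. By Gaussian elimination, every invertible matrix is a product of exactly $J:=w(w+1)$ elementary matrices. Fix one such factorization for each.

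Let $\Theta_1\in GL_w(F)$ permute the nonzero vectors in a single cycle. Multiplication by a primitive element of the degree-$w$ extension of $F$ does this. Put $v_1=0$ and $\Theta_2=I$, and let $v_2\in F^w$ be nonzero.

The system $\Sigma(E)$ consists of one layer, the *hub*, and two *wires* $k=1,2$. Put $N:=6d+3$. Wire $k$ is specified by invertible matrices
$$\Gamma_0=I,\quad\Gamma_1,\ \dots,\ \Gamma_{N-1},\quad\Gamma_N=\Theta_k,$$
called its *frames*. It has layers $0,\dots,NJ$, of which layer $0$ is the hub. Its $m$-th *segment* consists of layers $(m-1)J,\dots,mJ$, joined by the $J$ steps that factor $\Gamma_m\Gamma_{m-1}^{-1}$. Finally, $w$ agreements close the wire: if layer $NJ$ has value $(y,e)$, then the hub has value $(y+v_k,e)$.

The number of layers depends only on $d$, so $\Sigma(E)$ has $O(K|E|)$ variables.

Given $L$ with $\eta=L(f)\le1$, we write $a\approx b$ for $|a-b|\le q^{O(1)}\eta^{1/8}$. This relation is preserved under linear combinations with polynomially many terms and polynomially bounded coefficients.

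LEMMA 4.1. *In any system containing $\Sigma(E)$, with hub registers $s_1,\dots,s_w$, the numbers*
$$\mu(y,e):=L\Big(\prod_{i=1}^w x_{s_i,(y_i,e_i)}\Big)$$
*satisfy $\mu(y,e)\approx\mu(y',e)$ for all $y,y',e$.*

*Proof.* Define $\mu_t$ in the same way for layer $t$ of a wire, and let $M$ be the matrix of the next step. In the product defining $\mu_{t+1}(My,e)$, Lemma 2.1 lets us replace each of the $w-1$ copied registers by its predecessor. Lemma 3.1(iii) then replaces the remaining register, with $h$ the product of the other $w-2=2d-2$ factors. Thus $\mu_{t+1}(My,e)\approx\mu_t(y,e)$.

Together with the closing agreements, this gives $\mu(\Theta_ky+v_k,e)\approx\mu(y,e)$ for $k=1,2$. Any two points of $F^w$ are joined by at most $K^w\le q^w$ applications of these maps and their inverses. ∎

In particular, $\Sigma(E)$ has no satisfying assignment. The next result shows that the relaxation does not detect this. Its last step is the equivalence-class argument of Grigoriev [7] and Schoenebeck [15].

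PROPOSITION 4.2. *If $K$ is sufficiently large in terms of $d$, the frames can be chosen so that $\Sigma(0)$ has a model.*

*Proof.* Propagating a hub value $y$ along wire $k$ gives each register $s$ a *forward value* $\lambda_sy$, where $\lambda_s$ is a row vector. Define its *backward value* to be $\lambda_s\Theta_k^{-1}(y-v_k)$.

A *cut* $\mathbf m=(m_1,m_2)$ is a choice of one segment in each wire. Let $\mathbb P_{\mathbf m}$ be the following law on assignments. The hub value $y$ is uniform. In wire $k$, the layers $t<m_kJ$ take their forward values, and the others take their backward values. This law satisfies every constraint outside the two chosen segments.

Given a set $T$ of registers, call a segment *occupied* if it contains a register of $T$, or is the first or last segment of its wire. A cut *avoids* $T$ if neither of its segments is occupied. A register lies in at most two segments of a wire, so such a cut exists whenever $|T|\le3d$.

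*Step 1: general position.* Let $|T|\le w$, and let $\mathbf m$ avoid $T$. Consider the maximal runs of consecutive occupied segments. Call a run *inner* if it contains neither a first nor a last segment. Let $T_1,\dots,T_l$ be the parts of $T$ in the inner runs, and let $T_0$ be the rest. Let $V_j$ be the span of the linear parts of the values of the registers in $T_j$ under $\mathbb P_{\mathbf m}$. We claim that the frames can be chosen so that

$$
V_0+V_1+\dots+V_l\ \text{ is a direct sum, for all such }T\text{ and }\mathbf m. \tag{4.1}
$$

Draw the frames $\Gamma_1,\dots,\Gamma_{N-1}$ of both wires independently and uniformly. The vectors $\lambda_s$ in a run of segments $m,\dots,m'$ depend only on $\Gamma_{m-1},\dots,\Gamma_{m'}$. Runs in the same wire are separated by an unoccupied segment, so $V_0,\dots,V_l$ are independent random subspaces.

Multiply all the frames of an inner run on the right by a fixed invertible matrix $Q$. This preserves their joint law and the quotients $\Gamma_m\Gamma_{m-1}^{-1}$, and it replaces each $\lambda_s$ in the run by $\lambda_sQ$. Hence, for $j\ge1$, the subspace $V_j$ is uniform conditionally on its dimension.

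A uniform subspace of dimension $a$ meets a fixed subspace of dimension $b\le w-a$ nontrivially with probability at most
$$\frac{K^b-1}{K-1}\cdot\frac{K^a-1}{K^w-1}\le\frac1{K-1}.$$
We have $\sum_j\dim V_j\le|T|\le w$, and the number of pairs $(T,\mathbf m)$ depends only on $d$. A union bound proves (4.1) for large $K$. Fix such frames.

*Step 2: local laws.* By (4.1), the values of $T_0,\dots,T_l$ are independent under $\mathbb P_{\mathbf m}$. Whether a register of $T_0$ takes its forward or backward value is the same for every cut avoiding $T$. For $j\ge1$, the registers of $T_j$ are all forward or all backward. The two cases give the same law, because $\Theta_k^{-1}(y-v_k)$ is also uniform.

The law of $T$ is therefore the same for all cuts avoiding $T$. A cut avoiding $T$ avoids its subsets, so these laws are consistent. They define a functional $\Lambda$ on $W_{2d}$, which has as a basis the characters depending on at most $w$ registers. If $T$ is the set of registers of a constraint, a cut avoiding $T$ leaves that constraint satisfied.

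*Step 3: positivity.* Under $\mathbb P_{\mathbf m}$, a character is either constant or has mean zero. Let $\chi,\chi',\chi''$ each depend on at most $d$ registers. One cut avoids all of these registers. Hence the values of $\Lambda$ on their pairwise products lie in $\{0,\pm1\}$, and
$$\Lambda(\chi\chi')\ne0\quad\Longrightarrow\quad\Lambda(\chi\chi'')=\Lambda(\chi\chi')\,\Lambda(\chi'\chi'').$$
It follows that $\Lambda(\chi\chi')\neq0$ is an equivalence relation. The matrix $(\Lambda(\chi\chi'))$ is block diagonal, with one block $\xi\xi^\intercal$ for each class, where $\xi$ is a vector of signs. So it is positive semidefinite. ∎

## 5. The rank of optimal solutions.

The system $\Sigma(0)$ already forces rank $K^d$ with $O(K)$ variables, but the wires use almost all of those variables. To obtain the constant $\gamma_d$, we use two copies of the construction to control $2d-1$ much larger registers.

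THEOREM 5.1. *For every $d\ge2$ there is a constant $C$ with the following property. For every sufficiently large $q$, there is an objective $f=\|Bx-c\|_2^2$ in $q$ variables, with entries of $B$ and $c$ in $\{0,\pm1,-2\}$, such that* $(\mathrm{Mom}_d)$ *has optimal value $0$ and every feasible $L$ with $L(f)\le q^{-C}$ satisfies*

$$
\operatorname{rank}L\ge(\gamma_d-o(1))\,n. \tag{5.1}
$$

*Moreover,* (5.1) *holds for every optimal solution for every quadratic $f'$ with $\|f'-f\|\le q^{-C}/2$.*

*Proof.* *The system.* Let $\kappa$ be the least integer with $(w-1)2^{w^2\kappa}\ge q$. Take
$$K=2^{w(w-1)\kappa},\qquad E=\mathbb F_2^{(w-1)\kappa},$$
and fix frames as in Proposition 4.2. Start with disjoint copies of $\Sigma(0)$ and $\Sigma(E)$. Together they have
$$q_0=O(K|E|)=O(q^{1-1/w^2})$$
variables. Put $H=\lfloor(q-q_0)/((w-1)K)\rfloor$. For large $q$,

$$
1\le H\le2^{w\kappa},\qquad KH=(1-o(1))\frac{q}{w-1}. \tag{5.2}
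$$

Choose a bijection $\pi=(\pi_1,\dots,\pi_w):F\to E^w$. Also identify the set $F$ with $\{0,\dots,2^{w\kappa}-1\}^{w-1}$, and let $\varphi_i:F\to\mathbb Z_H$ be the $i$-th coordinate modulo $H$.

Let $r$ be the first hub register of $\Sigma(0)$, and let $s_1,\dots,s_w$ be the hub of $\Sigma(E)$. Add *large registers* $u_1,\dots,u_{w-1}$ with values in $F\times\mathbb Z_H$. Writing $\mathrm{pr}_1,\mathrm{pr}_2$ for the two components of a value, impose the agreements

$$
\mathrm{pr}_2(s_i)=\pi_i(r)\quad(i\le w),\qquad
\mathrm{pr}_1(u_i)=\mathrm{pr}_1(s_i),\quad \mathrm{pr}_2(u_i)=\varphi_i(r)\quad(i<w). \tag{5.3}
$$

Finally, add one-valued registers until there are exactly $q$ variables.

*The optimal value is zero.* Take two assignments of $\Sigma(0)$. Use the first for the copy of $\Sigma(0)$, and the second for the $F$-components of $\Sigma(E)$. Give the $i$-th register of every layer of $\Sigma(E)$ the $E$-component $\pi_i(r)$, and define $u_i$ by (5.3).

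Every register is now a function of at most one register from each of the two assignments. So this substitution maps $W_k$ into $W_k^0\otimes W_k^0$, where the superscript refers to $\Sigma(0)$. Let $\Lambda$ be the model of $\Sigma(0)$. The pullback of $\Lambda\otimes\Lambda$ is nonnegative on squares, since a Kronecker product of positive semidefinite matrices is positive semidefinite. On the registers of each constraint it is the image of a product of two probability laws, and it satisfies that constraint. It is therefore a model, and Lemma 3.2 gives a solution.

*The law of the large registers.* Let $\eta=L(f)\le1$. By Lemma 4.1 for $\Sigma(0)$ and (3.1), $L(x_{r,b})\approx1/K$ for all $b\in F$. For $a\in F^{w-1}$, put
$$m(a,b):=L\Big(x_{r,b}\prod_{i<w}[\mathrm{pr}_1(s_i)=a_i]\Big).$$
With $\mu$ as in Lemma 4.1 for $\Sigma(E)$, we have

$$
\begin{aligned}
m(a,b)&\approx L\Big(x_{r,b}\prod_{i<w}x_{s_i,(a_i,\pi_i(b))}\Big)\\
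&\approx L\Big([\pi_w(r)=\pi_w(b)]\prod_{i<w}x_{s_i,(a_i,\pi_i(b))}\Big)\\
&\approx\sum_{a_w\in F}\mu\big((a,a_w),\pi(b)\big).
\end{aligned}
$$

The first two steps use Lemma 3.1(ii). In the second, note that any $b'\ne b$ with $\pi_w(b')=\pi_w(b)$ has $\pi_i(b')\ne\pi_i(b)$ for some $i<w$. The third step uses the agreement between $r$ and $s_w$, with Lemma 2.1.

By Lemma 4.1, $m(a,b)\approx m(a',b)$ for all $a,a'$. Since $\sum_am(a,b)\approx L(x_{r,b})$, we conclude that $m(a,b)\approx K^{-w}$. For $t\in\mathbb Z_H^{w-1}$, (3.1), Lemma 3.1(ii), and (5.3) now give

$$
\begin{aligned}
L\Big(\prod_{i<w}x_{u_i,(a_i,t_i)}\Big)
&\approx\sum_{b\in F}L\Big(x_{r,b}\prod_{i<w}x_{u_i,(a_i,t_i)}\Big)\\
&\approx\sum_{b:\,\varphi(b)=t}L\Big(x_{r,b}\prod_{i<w}[\mathrm{pr}_1(u_i)=a_i]\Big)\\
&\approx K^{-w}\,|\varphi^{-1}(t)|=:\nu(a,t).
\end{aligned} \tag{5.4}
$$

Every product above has degree at most $w=2d$. By (5.2), $\nu$ is a product probability measure on $(F\times\mathbb Z_H)^{w-1}$ that gives each point mass at least $K^{-w}$.

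*The rank.* For each $i<w$, choose an orthonormal basis of functions for the $i$-th marginal of $\nu$ that contains the constant $1$. These functions are bounded by $K^{w/2}$. Form all products of at most $d$ nonconstant basis functions of distinct large registers. This gives
$$n_0=\sum_{j\le d}\binom{w-1}{j}(KH-1)^j$$
elements of $R_d$, orthonormal under $\nu$.

By Lemma 3.1(i) and (5.4), their Gram matrix under $L$ differs from the identity by at most $q^{O(1)}\eta^{1/8}$ in each entry. It is nonsingular when $\eta\le q^{-C}$ and $C$ is large enough. Since $n=(1+o(1))q^d/d!$, (5.2) yields
$$\operatorname{rank}L\ge n_0=(1-o(1))\binom{2d-1}{d}\Big(\frac q{2d-1}\Big)^d=(\gamma_d-o(1))n.$$

Finally, an optimal solution $L$ for $f'$ has $L(f)\le2\|f'-f\|$, which proves the last assertion. ∎

Rank is lower semicontinuous. On these instances, any method whose iterates $YY^\intercal$ accumulate at an optimal solution must therefore reach $p\ge(\gamma_d-o(1))n$. This includes the rank-adaptive methods of [18, 19].

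We turn to relaxations that do have a rank-one solution. Let $Bx=c$ be a system whose variables are partitioned into registers. With a new variable $z$, put $\hat f=\|Bx-cz\|_2^2$. Let $\delta_0$ be evaluation at the origin, and put $L^\uparrow(g):=L(g(x,1))$.

LEMMA 5.2. *The order-$d$ functionals $\hat L$ with $\hat L(\hat f)=0$ are $\delta_0$ and the functionals $(1-t)\delta_0+tL^\uparrow$, where $0<t\le1$ and $L$ solves $Bx=c$. The latter have rank equal to $\operatorname{rank}L$ if $t=1$, and greater than $\operatorname{rank}L$ if $t<1$.*

*Proof.* These functionals vanish on $\hat f$. Conversely, suppose that $\hat L(\hat f)=0$, and put $t=\hat L(z)$. The polynomial $x_i(1-z)$ is its own square. Summing $\hat L(x_i(1-z))$ over a register gives $\hat L(z(1-z))=0$. Hence $x_i(1-z)$ is null, and $\hat L(zx_I)=\hat L(x_I)$ for each monomial $x_I$ with $1\le|I|\le2d-1$.

If $t=0$, all variables are null and $\hat L=\delta_0$. Otherwise, define $L(1)=1$ and $L(x_I)=\hat L(x_I)/t$. If $g=g_0+g_1\in R_d$, where $g_0$ is the constant term, then $tL(g^2)=\hat L((g_0z+g_1)^2)$. So $L$ is a solution, and $\hat L=(1-t)\delta_0+tL^\uparrow$ holds on every monomial.

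Clearly $\operatorname{rank}L^\uparrow=\operatorname{rank}L$. For $t<1$, the null space of $\hat L$ is contained in that of $L^\uparrow$ and omits its element $1-z$. ∎

The Burer–Monteiro form of $(\mathrm{Mom}_d)$ is

$$
(\mathrm{BM}_p)\qquad\min_{Y\in\mathbb R^{n\times p}}\ \{L(f)\ :\ YY^\intercal=S(L)\text{ for an order-}d\text{ functional }L\}.
$$

THEOREM 5.3. *For every $d\ge2$ and all large $q$, there are an integer $p\ge(\gamma_d-o(1))n$ and a nonempty open set of quadratic objectives in $q$ variables for which:*

(i) $(\mathrm{Mom}_d)$ *has a unique optimal solution, and it has rank one;*

(ii) $(\mathrm{BM}_p)$ *has a non-global local minimizer, from which every feasible path to a global minimizer passes through a strictly larger objective value.*

*Proof.* Take the system of Theorem 5.1 in $q-1$ variables, and let $p$ be the least rank of its solutions. The feasible set of $(\mathrm{BM}_p)$ is compact. By Lemma 5.2, it contains a point with $L(z)=1$ and $L(\hat f)=0$, but no point with $L(z)=\frac12$ and $L(\hat f)=0$. So there is $\varepsilon>0$ with $L(\hat f)\ge3\varepsilon$ at all its points with $L(z)=\frac12$.

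Write $\bar x=(x,z)$. Consider the objectives $\hat f+\bar x^\intercal Q\bar x$ with $Q\succ0$ and $\|\bar x^\intercal Q\bar x\|<\varepsilon$. With arbitrary constants added, they form an open subset of $R_2$, because $\bar x_i=\bar x_i^2$. Their value at $L$ is at least $\lambda_{\min}(Q)\sum_iL(\bar x_i^2)$, which is positive unless $L=\delta_0$. This proves (i).

Minimize the objective over the feasible $Y$ with $L(z)\ge\frac12$. The minimum is below $\varepsilon$, while the objective exceeds $2\varepsilon$ wherever $L(z)=\frac12$. So a minimizer has $L(z)>\frac12$ and is a local minimizer of $(\mathrm{BM}_p)$. Global minimizers have $L(z)=0$, and every path to one of them crosses $L(z)=\frac12$. ∎

## 6. Encoding arbitrary linear matrix inequalities.

Let $\mathcal A^*(y)=\sum_{i=1}^m y_iA_i$.

THEOREM 6.1. *Fix $d\ge2$. Given rational symmetric matrices $C,A_1,\dots,A_m$, one can compute in polynomial time a system $Bx=c$, with at most four variables per equation and coefficients in $\{0,\pm1,-2\}$, such that*
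$$\{(L(x_1),\dots,L(x_m)) : L\text{ is a solution}\}=\{y\in[0,1]^m:\mathcal A^*(y)-C\succeq0\}.$$
*In particular,* $(\mathrm{Mom}_d)$ *has value zero if and only if the set on the right is nonempty.*

The main tool is a parity system of Tseitin type (see [7]) that equates the means of two variables without equating the variables.

LEMMA 6.2. *Given variables $x$ and a list of pairs $(u,v)$ of them, there is a system with $O(1)$ new variables and equations per pair such that:*

(i) *every solution satisfies $L(u)=L(v)$ for each pair;*

(ii) *every order-$2d$ functional $L_0$ in $x$ satisfying these equalities agrees, up to degree $2d$, with some solution.*

*Proof.* For each pair take a *wall*, the graph with vertices $(i,j)$ for $1\le i\le w$ and $1\le j\le 6w+2$ and the following edges. All horizontal edges are present. The vertical edge from $(i,j)$ to $(i+1,j)$ is present if $i+j$ is even, or if $j$ is the first or last column.

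Give each edge a new variable. Attach $u$ to the left end of row $1$ and $v$ to its right end, and call these two vertices the *terminals*. Each vertex now meets two or three variables. Impose $\alpha=\beta$ in the first case. In the second, impose $\alpha+\beta+\gamma=2z$ with a new variable $z$.

(i) By (2.1), the product of the signs at each vertex has $L$-value $1$. If sign monomials $M,M'$ of degree at most two satisfy $L(MM')=1$, then $M-M'$ is null. Lemma 2.1 then lets us exchange them inside products of at most $2d$ factors.

Start with $\tilde u$. Exchanges down the first column turn it into the product of the signs of the $w$ horizontal edges leaving that column. This product can be moved through each inner column. A vertex of degree two exchanges its incoming edge for its outgoing edge. At the two ends of a vertical edge, the product of the four horizontal signs has value $1$, so the two incoming edges can be exchanged for the two outgoing ones. The last column turns the product into $\tilde v$. No product has more than $w$ factors, so $L(\tilde u)=L(\tilde v)$.

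(ii) For a vertex set $X$ of a wall, let $\partial X$ be its edge boundary. Call $X$ *small* if $|X|\le2w^2$. Three small sets cannot cover the wall. We need the following fact.

(6.1) *If $|\partial X|\le w$, then either $X$ or its complement is small, or else $|\partial X|=w$ and $X$ separates the terminals.*

If every row contains a boundary edge, then each row contains exactly one, and the last alternative holds. Otherwise some row lies entirely on one side. Divide the wall into disjoint strips of two columns. Each strip is connected and meets this row, and at most $w$ strips contain a boundary edge. The other side lies in those strips and is small.

Let $\omega(X)$ be the product of the signs $\tilde u,\tilde v$ attached to terminals in $X$. For an edge set $U$ with $|U|\le w$, define
$$
\tau(U)=\begin{cases}0&\text{if $U$ is not a boundary},\\ \omega(X)&\text{if $U=\partial X$ with $X$ small},\\ \tilde u&\text{otherwise.}\end{cases}
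$$
A sign monomial of degree at most $2d$ has the form $g\prod_k\tilde x_{U_k}$, where $g$ involves only the original variables and $U_k$ is an edge set of wall $k$. Define its $L$-value to be $L_0(g\prod_k\tau(U_k))$.

To prove positivity, call two edge sets of size at most $d$ in one wall *equivalent* if their symmetric difference is a boundary. We construct monomials $\phi(A)$ in $\tilde u,\tilde v$, with $\phi(\emptyset)=1$, such that equivalent sets $A,A'$ satisfy

$$
\phi(A)\phi(A')=\tau(A\triangle A'), \tag{6.2}
$$

except possibly when $|A|=|A'|=d$ and both sides belong to $\{\tilde u,\tilde v\}$. Note first that $\tau(U\triangle U')=\tau(U)\tau(U')$ if $U$, $U'$, and $U\triangle U'$ all bound small sets. Indeed, the symmetric difference of these three small sets has empty boundary and is not the whole wall, so it is empty.

Suppose that a class has a member $A_0$ with $|A_0|<d$, and choose it of least size. Put $\phi(A)=\tau(A\triangle A_0)$. By (6.1), each $A\triangle A_0$ bounds a small set. So (6.2) holds whenever $A\triangle A'$ bounds a small set. Otherwise $A\triangle A'$ has size $w$ and separates the terminals, which is the permitted exception.

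Suppose instead that all members of the class have size $d$. Pick a member $A_0$, and divide the class into two parts according to whether $A\triangle A_0$ separates the terminals. On the part containing $A_0$, put $\phi(A)=\tau(A\triangle A_0)$. On the other part, if it is nonempty, pick $A_1$ and put $\phi(A)=\tilde u\,\tau(A\triangle A_1)$. Within a part, all differences bound small sets by (6.1), so (6.2) holds. Between the parts, the permitted exception applies.

For a sign monomial $M=g\prod_k\tilde x_{A_k}$ of degree at most $d$, put $\Phi(M)=g\prod_k\phi(A_k)$, which has degree at most $2d$. We have $L(MM')=0$ unless the edge sets of $M$ and $M'$ are equivalent in every wall. In that case
$$L(MM')=L_0(\Phi(M)\Phi(M')).$$
This follows from (6.2). In the exceptional case, $M$ and $M'$ have no factors outside one wall, and both sides equal $L_0(\tilde u)=L_0(\tilde v)$. So $S(L)$ is block diagonal with positive semidefinite blocks.

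By construction, the product of the signs at each vertex has value $1$. This gives the equations $\alpha=\beta$. At a vertex with three variables, $\ell=(\alpha+\beta+\gamma)/2$ satisfies
$$8(\ell^2-\ell)=(\tilde\alpha\tilde\beta-\tilde\gamma)+(\tilde\alpha\tilde\gamma-\tilde\beta)+(\tilde\beta\tilde\gamma-\tilde\alpha),$$
which is null. Lemma 2.2 supplies $z$. ∎

We also use Grigoriev's knapsack functional [6] (see also [10, Theorem 2.4 and Appendix C]):

(6.3) *For each integer $D\ge1$ and each real $t\in[-1,1]$, there is an order-$D$ functional on $2D+2$ variables for which $\sum_i\xi_i-(D+1)-t$ is null.*

The use of such blocks as real variables is due to Raghavendra and Weitz [14].

*Proof of Theorem 6.1.* We first show how to impose any rational linear equation on the means of the variables, by repeated averaging in the spirit of [13]. Given $u,v$, add variables $\alpha,\beta,\gamma,\gamma'$, the equation $\alpha+\beta=\gamma+\gamma'$, and walls for the pairs $(u,\alpha)$, $(v,\beta)$, $(\gamma,\gamma')$. Every solution then has $L(\gamma)=(L(u)+L(v))/2$. Conversely, the required means are realized by independent Bernoulli variables $\alpha,\beta$, with $(\gamma,\gamma')$ a uniformly random ordering of them.

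Add two variables fixed to $0$ and $1$, and write the linear equation with nonnegative integer coefficients on both sides. Horner's rule on the binary digits, followed by a binary tree of averages, produces two variables whose means are the two sides divided by a common power of two. One more wall equates them. The number of averages is polynomial in the input size.

Now let the matrices have size $k$, and let $T\geq1$ be an integer bounding $\operatorname{Tr}(\mathcal A^*(y)-C)$ on $[0,1]^m$. Put $D=4d$. Besides $x_1,\dots,x_m$, take $k$ blocks of $2D+2$ variables, and let $\ell_a$ be the sum of block $a$ minus $D+1$.

For each pair $\xi,\xi'$ of these block variables, impose $\xi+\xi'+\gamma=2z$ with new variables $\gamma,z$. This forces $L(\tilde\gamma)=L(\tilde\xi\tilde\xi')$, so each $L(\ell_a\ell_b)$ is an explicit affine function of means. We can therefore impose

$$
T\,L(\ell_a\ell_b)=(\mathcal A^*(y)-C)_{ab}\quad\text{for all }a,b,\qquad y_i:=L(x_i). \tag{6.4}
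$$

The left side forms a positive semidefinite matrix, which proves one inclusion.

Conversely, let $y\in[0,1]^m$ satisfy the matrix inequality. Then $(\mathcal A^*(y)-C)/T$ is a convex combination of matrices $tt^\intercal$ with $t\in[-1,1]^k$. Take the same convex combination of products of the functionals (6.3). Substituting the quadratics $\gamma=\xi+\xi'-2\xi\xi'$ and $z=\xi+\xi'-\xi\xi'$ gives a functional of order $2d$. Take its product with independent Bernoulli laws of means $y_i$ for the $x_i$, with the two fixed variables, and with independent laws for the averaging quadruples as above. All equations outside the walls hold, and all paired means agree. Lemma 6.2(ii) gives the required solution. ∎

COROLLARY 6.3. *Fix $d\ge2$. For every $k$ there is a BQP of size polynomial in $k$ such that* $(\mathrm{Mom}_d)$ *has a unique optimal solution, of rank one, and also a feasible point with objective gap $2^{-2^k}$ whose moment matrix differs from the optimal one by $2$ in some entry.*

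*Proof.* Apply Theorem 6.1 to the inequalities $y_1\ge\frac12$ and $y_{i+1}\ge y_i^2$ for $i\le k$. Add complementary variables by Lemma 2.2, so that every variable lies in a register. Then add the equation $x_{k+1}=0$. The resulting system has no solution, but some $L$ has $L(f)=L(x_{k+1})=2^{-2^k}$. By Lemma 5.2, $\delta_0$ is the unique optimal solution for $\hat f$. The point $L^\uparrow$ has the stated gap, and $L^\uparrow(\tilde z)=-1$ while $\delta_0(\tilde z)=1$. ∎

## 7. Conclusions and future work.

Beyond the first order, the existence of a low-rank solution is a real restriction on a BQP. At order two it can fail so badly that a factor $Y$ needs asymptotically two thirds as many columns as the moment matrix.

These are worst-case results for large $q$, and they make no claim about the Gaussian instances of [18, 19]. They also concern feasible points and high accuracy. If a constant entrywise error is allowed, random projection gives rank $O(\log n)$; compare [16]. Three questions remain open.

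- What is the exact asymptotic constant between $\gamma_d$ and the bound (1.1)?
- Theorem 5.3 provides one factorization size for each $q$. For which other sizes do spurious local minimizers occur on open sets of exact instances?
- Theorem 6.1 concerns comparing the value of $(\mathrm{Mom}_d)$ with a given number. Is it equally hard to decide exactness when the optimal value of the BQP is supplied?
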